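# A Short Proof of the Return Gap Bound for Discrete Communication in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperating agents lose return when they exchange discrete messages in place of their observations. Chen, Lan, and Joe-Wong bound this loss by $O(\sqrt{\epsilon}\,nQ_{\max})$, where $n$ is the number of agents and $\epsilon$ is the average cosine-distance within clusters of action-value vectors. We give a short, self-contained proof with an explicit constant. The agents decode each message into a representative observation and run the full-observability policy on the result. One application of Cauchy–Schwarz bounds the cost of decoding an agent, and a one-line induction accounts for the dynamics. The bound is evaluated at the visitation distribution of the policy that the proof constructs. We show that this matters: at the distribution of a return-optimal policy, the inequality can be false.

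## 1 Introduction

In cooperative Multi-Agent Reinforcement Learning (MARL), a discrete message function divides an agent's observations into clusters. The main theorem of Chen, Lan, and Joe-Wong (2023, Theorem 3), hereafter CLJ, states that little return is lost if the action-value vectors in each cluster point in similar directions.

Their proof rewrites the gap through an auxiliary maximum function and splits each vector into components parallel and orthogonal to its cluster center. It estimates the two components separately, and then repeats the argument along a chain of $n$ optimal policies. This leaves two difficulties. The values and visitation probabilities, and hence $\epsilon$, change along the chain. Also, each constructed policy is chosen using its own visitation probabilities, so its existence needs proof.

Our key observation is that the ideal policy never has to be re-optimized, because it is enough to change its inputs. Replacing one agent's observation by a representative of its cluster leaves earlier replacements intact. All $n$ replacements can therefore be measured with one action-value function and one distribution.

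The printed theorem needs one clarification, because $\epsilon$ depends on a policy. CLJ use the same symbol for an optimal communication-enabled policy and for the possibly suboptimal greedy policy in their proof. If $\epsilon$ is computed under the former, the statement is false. We prove the inequality for every greedy stationary policy, and we construct a policy that satisfies it in every model. The optimal gap is then at most the same number. Our construction uses the time step, and in general no stationary policy can replace it.

Our contributions are the following:

- We prove the bound from two short lemmas, with no orthogonal decomposition, intermediate optimal policies, or fixed-point theorem. The message functions are arbitrary, and the observations may be correlated and non-Markov.
- We justify the passage from discounted to average return, which the original calculation omits.
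- We show by examples that the clarification is necessary and that our constant has the right order.

## 2 Related Work

The action-value vectors, the bound, and the idea of treating one agent at a time are due to CLJ. Chen et al. (2024) reuse their projection argument for decision trees, and we know of no other proof. Mostaani et al. (2020) bound the cost of limited communication through state aggregation. Van Roy (2006) and Russo (2020) show the benefit of weighting aggregated states by a policy's own visitation probabilities.

Our treatment of the dynamics combines three known ideas: the performance difference identity (Kakade and Langford 2002), the construction of a policy forward in time (Ross and Bagnell 2010), and the "be the leader" induction (Kalai and Vempala 2005). The closest result to Lemma 1 is the guarantee for AggreVaTe (Ross and Bagnell 2014), which concerns a mixture of policies and includes a regret term. Averaging values over hidden states follows Singh, Jaakkola, and Jordan (1994). The limit in Corollary 4 is a special case of the uniform value theorems of Rosenberg, Solan, and Vieille (2002) and Renault (2011), and we use Renault's approach of first reaching a good starting point. We prove each of these steps in the form we need.

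## 3 Preliminaries and Problem Formulation

**Dec-POMDP:** Let $S$, $A=\prod_i A_i$, and $\Omega=\prod_i\Omega_i$ be finite sets of states, joint actions, and joint observations. The initial state has law $\mu$. At time $t$, a joint observation is drawn from $O(\cdot|s_t)$, and each agent $j$ broadcasts a label $m_j=g_j(o_j)$ from a finite alphabet $M$. The agents choose $a_t$ and earn $R_t=R(s_t,a_t)$, and the next state is drawn from $P(\cdot|s_t,a_t)$. The functions $g_j$ are fixed. We write $N=\max_j\prod_{i\ne j}|\Omega_i|$.

A *rule* is a kernel $\rho(a|o)=\prod_i\rho_i(a_i|o)$. It is *communication-enabled* if each $\rho_i$ depends only on $(o_i,m_{-i})$. A *policy* is a sequence of rules $\pi=(\pi_0,\pi_1,\dots)$, and it is communication-enabled if all its rules are. We identify a rule with the stationary policy that repeats it.

The ideal policy $\pi^*$ may be any rule. Given maps $\sigma_j:M\to\Omega_j$, we call

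$$\rho(a|o)=\pi^*\big(a\,\big|\,\sigma_1(g_1(o_1)),\dots,\sigma_n(g_n(o_n))\big)$$

a *decoded rule*. Decoded rules are communication-enabled and form a finite set $F$.

**Return Gap:** Let $p_t$ be the law of $s_t$ under $\pi$. For $0<\gamma<1$, the return and the visitation distribution are

$$J_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E_\pi R_t,\qquad d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tp_t.$$

The average return is $J(\pi)=\liminf_T\frac1T\sum_{t<T}\mathbb E_\pi R_t$. CLJ state their result for $J$ and carry out the proof with $J_\gamma$. We treat both.

Let $V^*(s)=\mathbb E_{\pi^*}[\sum_t\gamma^tR_t\,|\,s_0=s]$ and $Q^*(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s')$. A distribution $d$ on states induces $d(s,o)=d(s)O(o|s)$ and the observation-based values $Q^*(o,a)=\sum_sd(s|o)Q^*(s,a)$. These are the usual action-values when $o$ determines the state. The one-step loss of a rule is

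$$L(d,\rho)=\sum_{s,o,a}d(s,o)\,Q^*(s,a)\,[\pi^*(a|o)-\rho(a|o)]. \tag{1}$$

It is linear in $d$, and $L(d,\pi^*)=0$.

A stationary communication-enabled policy $\pi$ is *greedy* if $L(d^\pi,\pi)\le L(d^\pi,\rho)$ for every rule $\rho$ that depends on the messages alone. This includes any policy that maximizes the cluster-averaged action-values under its own visitation distribution, as in CLJ's argument.

## 4 Upper-Bounding the Return Gap

We first reduce the return gap to a one-step loss and then bound that loss. All proofs are given in full.

**Lemma 1** (Policy Construction). *There is a policy $\pi$ made of decoded rules such that*

$$J_\gamma(\pi^*)-J_\gamma(\pi)\le L(d^\pi,\rho)\qquad\text{for all }\rho\in F. \tag{2}$$

*Every greedy policy also satisfies (2).*

**Proof.** For any policy, $L(p_t,\pi_t)=\mathbb E_\pi[V^*(s_t)-R_t-\gamma V^*(s_{t+1})]$. Telescoping gives

$$J_\gamma(\pi^*)-J_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^tL(p_t,\pi_t). \tag{3}$$

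For stationary $\pi$ the right side is $L(d^\pi,\pi)$, which settles the greedy case.

Since $p_t$ depends only on $\pi_0,\dots,\pi_{t-1}$, we may successively choose $\pi_t\in F$ to minimize $G_t(\rho)=\sum_{k\le t}\gamma^kL(p_k,\rho)$. Then $G_t(\pi_t)\ge G_{t-1}(\pi_{t-1})+\gamma^tL(p_t,\pi_t)$, so by induction

$$\sum_{t\le T}\gamma^tL(p_t,\pi_t)\le G_T(\pi_T)\le G_T(\rho)\qquad\text{for all }\rho\in F.$$

Multiply by $1-\gamma$ and let $T\to\infty$. ∎

Next we recall CLJ's clustering quantities for a distribution $d$. For agent $j$, write $x=o_j$ and $y=o_{-j}$. The action-value vectors and their cluster centers are

$$\bar Q_j(x)=\big[\,d(y|x)\,Q^*(x,y,a)\,\big]_{y,a},\qquad \bar H_j(m)=\mathbb E_d\big[\bar Q_j(x)\,\big|\,g_j(x)=m\big],$$

where only $x$ and $m$ of positive probability are considered. Let $u_j(x)$ and $h_j(m)$ be these vectors scaled to unit length, with a zero vector left as zero. The cosine-distance is $\epsilon_j(x)=1-\langle u_j(x),h_j(g_j(x))\rangle$, and

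$$\epsilon_j=\sum_xd(x)\,\epsilon_j(x),\qquad \epsilon=\frac1n\sum_j\epsilon_j,\qquad Q_{\max}=\max_{j,x}\|\bar Q_j(x)\|_2.$$

Taking $\epsilon=\max_j\epsilon_j$ would only enlarge the bound below.

**Lemma 2** (Cost of Decoding). *For every distribution $d$, rule $\rho$, and agent $j$, there is a map $\sigma_j:M\to\Omega_j$ such that the rule $\rho'(a|x,y)=\rho(a|\sigma_j(g_j(x)),y)$ satisfies*

$$L(d,\rho')-L(d,\rho)\le 2Q_{\max}\sqrt{N\epsilon_j}.$$

**Proof.** Put $\rho_x=[\rho(a|x,y)]_{y,a}$. This vector consists of at most $N$ probability vectors, so $\|\rho_x-\rho_z\|_2^2\le2N$ for all $x,z$.

Let $\sigma_j(m)$ be an observation $z\in\Omega_j$ that maximizes $\langle h_j(m),\rho_z\rangle$, chosen arbitrarily if $m$ has probability zero. Fix $x$, and set $m=g_j(x)$ and $z=\sigma_j(m)$. The choice of $z$, Cauchy–Schwarz, and $\|u_j(x)-h_j(m)\|_2^2\le2\epsilon_j(x)$ give

$$\langle u_j(x),\rho_x-\rho_z\rangle\le\langle u_j(x)-h_j(m),\rho_x-\rho_z\rangle\le2\sqrt{N\epsilon_j(x)}.$$

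By (1) and the concavity of the square root,

$$L(d,\rho')-L(d,\rho)=\sum_xd(x)\big\langle\bar Q_j(x),\rho_x-\rho_{\sigma_j(g_j(x))}\big\rangle\le2Q_{\max}\sqrt{N\epsilon_j}.\qquad∎$$

**Theorem 3.** *In every $n$-agent Dec-POMDP and for all message functions, there is a communication-enabled policy $\pi$ such that*

$$J_\gamma(\pi^*)-J_\gamma(\pi)\le 2\sqrt N\cdot\sqrt\epsilon\,nQ_{\max}, \tag{4}$$

*where $\epsilon$ and $Q_{\max}$ are computed under $d^\pi$. The same number therefore bounds the gap of an optimal communication-enabled policy. Moreover, every greedy policy satisfies (4).*

**Proof.** Take $\pi$ as in Lemma 1 and fix $d=d^\pi$. Starting from $\pi^*$, whose loss is zero, apply Lemma 2 for $j=1,\dots,n$. The result is a decoded rule $\rho$ with

$$L(d^\pi,\rho)\le2Q_{\max}\sum_j\sqrt{N\epsilon_j}\le2\sqrt N\cdot\sqrt\epsilon\,nQ_{\max}.$$

Now use (2). ∎

The factor $\sqrt N$ is also present in CLJ's $O(\cdot)$. Their unspecified constant $C$ bounds a sum of $N$ blockwise maxima by a Euclidean norm, which requires $C\ge\sqrt N$.

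**Corollary 4** (Average Return). *Let $\pi^\gamma$ be the policy constructed for discount $\gamma$, and let $B_\gamma$ be its bound in (4). With the supremum taken over communication-enabled policies,*

$$J(\pi^*)-\sup_\pi J(\pi)\le\liminf_{\gamma\to1}B_\gamma.$$

**Proof.** Since $\pi^*$ induces a finite Markov chain, $J_\gamma(\pi^*)\to J(\pi^*)$. It therefore suffices to show $\sup_\pi J(\pi)\ge c:=\limsup_{\gamma\to1}J_\gamma(\pi^\gamma)$.

Let $r_t$ be the expected rewards of $\pi^\gamma$, and let $w_t=(1-\gamma)\sum_{k\ge0}\gamma^kr_{t+k}$. Choose $\tau=\tau(\gamma)$ with $w_\tau\ge\sup_tw_t-(1-\gamma)^2$. For every $T$,

$$\sum_{k<T}\gamma^kr_{\tau+k}=\frac{w_\tau-\gamma^Tw_{\tau+T}}{1-\gamma}\ge w_0\sum_{k<T}\gamma^k-(1-\gamma).$$

By compactness, we can let $\gamma\to1$ along a sequence on which $w_0\to c$, the law $p_\tau$ tends to some $p$, and each $\pi^\gamma_{\tau+k}$ is eventually a fixed $\rho^k\in F$. Started from $p$, the rules $\rho^0,\rho^1,\dots$ then earn at least $Tc$ in expectation in their first $T$ steps, for every $T$. Following $\pi^\gamma$ for $\tau$ steps and then these rules gives average return at least $c-\|R\|_\infty\|p_\tau-p\|_1$, which tends to $c$. ∎

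**Remark 5.** Let $\pi$ maximize $J_\gamma$ among stationary communication-enabled policies. In two common settings the bound also holds under this policy's own distribution.

- If transitions do not depend on actions, as in CLJ's matrix game, all policies have the same visitation distribution. Then $\pi$ is greedy by (3), so it satisfies (4).
- Suppose that $o$ determines the state, that $\pi^*$ is discount-optimal from every state, and that $d^\rho\le\kappa d^\pi$ for all $\rho\in F$. Then $L(\cdot,\rho)$ has nonnegative coefficients, so the gap of $\pi$ is at most $L(d^\rho,\rho)\le\kappa L(d^\pi,\rho)$ for each $\rho\in F$. Hence (4) holds with an extra factor $\kappa$.

**Illustrative examples.** Three small models explain the form of Theorem 3. In the first, the optimal communication-enabled policy has a positive gap although $\epsilon=0$ under its own distribution. In the second, no stationary policy satisfies (4). In the third, the constant must have order $\sqrt N$. Appendix A gives the calculations, which the proofs above do not use.

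## 5 Conclusion

The cosine-distance bound follows from running the ideal policy on decoded messages. Each agent contributes one Cauchy–Schwarz term, and choosing the decoders forward in time turns their sum into a bound on the return gap. The proof also identifies a visitation distribution under which the clustering loss certifies the return.

## Appendix A: Details of the Illustrative Examples

In all three examples, messages are constant and the joint observation determines the state. Rewards are nonpositive and the ideal policy always earns zero, so $V^*=0$ and $Q^*=R$.

### A.1 The Distribution of an Optimal Policy

Agent 1 observes nothing and chooses a bit. Agent 2 observes the state and has one action. In the initial state, action 0 earns $-1/4$ and stays there, while action 1 earns 0 and leaves forever. After leaving, the state is a fresh uniform bit at every step. The reward is then 0 if agent 1 matches the state and $-1$ otherwise.

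Leaving has normalized continuation return $-\gamma/2$. Staying forever is therefore optimal for $\gamma>1/2$, and also for the average return. Its gap is $1/4$. It visits only one observation, whose action-value vector is nonzero, so $\epsilon=0$. No constant makes the bound true under this distribution. The mechanism resembles the narrow-road example of Ross and Bagnell (2014).

### A.2 Stationary Policies

The state is a bit, initially 0. Agents 1 and 2 observe nothing and each choose a bit. Agent 3 observes the state and has one action. If the two bits differ, the reward is $-K$ and the state is unchanged. If both equal $b$, the next state is $b$, and the reward is $-1$ when $b$ is the current state and 0 otherwise. Here $n=3$ and $N=2$.

Under a stationary communication-enabled policy, let $\alpha$, $\beta$, and $\delta$ be the probabilities of agreeing on 0, agreeing on 1, and disagreeing. Independence gives $\delta\ge2\sqrt{\alpha\beta}$. The visitation probabilities $d_0,d_1$ and the gap satisfy

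$$d_1=\frac{\gamma\beta}{1-\gamma\delta},\qquad \text{gap}=K\delta+\alpha d_0+\beta d_1.$$

Agent 3 has vectors $(-1,0,-K,-K)$ and $(0,-1,-K,-K)$. Thus $Q_{\max}^2=1+2K^2$ and $\|\bar H_3\|_2^2=Q_{\max}^2-2d_0d_1$. We have $\epsilon_1=\epsilon_2=0$ and

$$\epsilon_3=1-\|\bar H_3\|_2/Q_{\max}\le2d_0d_1/Q_{\max}^2.$$

Hence $\sqrt\epsilon\,Q_{\max}\le\sqrt{2d_0d_1}$.

Suppose that, for a fixed $C$, stationary policies achieved gap at most $C\sqrt{2d_0d_1}$ along a sequence with $K\to\infty$ and $\gamma\to1$. Then $\delta\to0$, so along a subsequence $(\alpha,\beta)$ tends to $(1,0)$ or $(0,1)$. The pair $(d_0,d_1)$ has the same limit. The proposed bound then tends to 0 while the gap has lower limit at least 1, a contradiction. In contrast, the time-dependent policy that alternates between $(1,1)$ and $(0,0)$ has gap 0.

### A.3 The Constant

Let $N$ be even. Two agents observe independent uniform elements of $\{1,\dots,N\}$, redrawn at every step. Agent 1 guesses the parity of $o_2$ and earns 0 if right and $-1$ if wrong. Agent 2 has one action.

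Every communication-enabled policy has gap $1/2$. Every action-value vector has $N$ entries equal to $-1/N$ and all others zero, so $Q_{\max}=N^{-1/2}$ and $\epsilon\le1$. A bound of the form $C\sqrt\epsilon\,nQ_{\max}$ therefore requires $C\ge\sqrt N/4$.
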